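# A sharp collapse threshold for nonlinear population Monte Carlo with clipped and noisy importance weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the long-run behaviour of the nonlinear population Monte Carlo (NPMC) algorithm. NPMC repeatedly fits a Gaussian proposal to $M$ samples whose largest importance weights have been clipped. We ask how large $M$ must be for the algorithm to keep a good proposal once it has one. We answer for a Gaussian posterior of dimension $K\to\infty$, lognormal likelihood estimates with log-variance $\sigma^2=O(K)$, and a fixed fraction $\alpha$ of clipped weights. There is a sharp transition at
$$M^\star=\frac{1+\alpha}{\varphi(\zeta_\alpha)}\,K\sqrt{\sigma^2+K/4},$$
where $\varphi(\zeta_\alpha)$ is the standard normal density at its upper $\alpha$-quantile. Above $M^\star$ the proposal is stable for $\exp(K^c)$ iterations. Below $M^\star$ its volume decays exponentially and an explicit fraction of its directions is lost. In both phases we find the limiting spectrum of the proposal covariance. Posterior variances are underestimated by an explicit factor, equal to one half at the threshold, while the normalized effective sample size is asymptotically the same in both phases.

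## 1 Introduction

Population Monte Carlo (PMC) approximates a posterior distribution by iterated importance sampling, with each proposal fitted to the previous weighted sample (Cappé et al 2004). When the likelihood is intractable, as in stochastic kinetic models, it can be replaced by a particle filter estimate. The same device underlies particle Markov chain Monte Carlo (pMCMC) (Andrieu et al 2010).

Importance weights (IWs) degenerate in high dimension (Bengtsson et al 2008), and noise in the likelihood makes this worse. The NPMC algorithm of Koblents and Míguez (2015) therefore clips the $M_T$ largest of the $M$ weights. Koblents and Míguez (2014) ran it with $M_T/M=0.1$ on a prokaryotic network, where it worked well although pMCMC accepted almost no moves. They observed that it settles into a steady regime, and suggested monitoring this through the normalized effective sample size (NESS).

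The theory in that paper, and its extension to non-vanishing noise by Míguez et al (2018), treats a single iteration in fixed dimension with $M_T/M\to0$. It does not say when a steady regime exists or what the proposal looks like in it. Each fit inherits the sampling errors of all the previous ones, and clipping weakens the weights that should correct them.

Parts of this picture have been studied elsewhere. El-Laham et al (2018) use transformed weights to avoid singular covariance estimates. Beh et al (2025) find a phase transition for one importance sampling estimate of a covariance matrix, and Song and Lam (2026) describe the spectral effect of resampling. Refitting a Gaussian to its own unweighted samples is a standard example of model collapse (Shumailov et al 2024; Turgeman and Tirer 2026). In evolutionary optimization, populations growing like $K^{1.5}$ have been recommended on empirical grounds (Bosman et al 2013).

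The closest mathematical work is that of Rider and Valkó (2016) and Gautié et al (2021) on matrix diffusions with inverse Wishart equilibria. Our limit dynamics is a large-dimensional version of theirs, with a noise level that depends on the current spectrum. We also need it in the regime where no nondegenerate equilibrium exists.

We determine the critical sample size of NPMC, including its constant, and the steady regime on both sides of it. The analysis covers the random clipping threshold and the resampling step. To our knowledge, no such description was available for an adaptive importance sampler.

Sections 2 and 3 present the model and the algorithm, and Section 4 evaluates the formulas in an example. Section 5 contains the analysis, which leads to Theorem 1. Section 6 concludes, and the longer proofs are in the appendices.

## 2 Bayesian inference with a noisy likelihood

### 2.1 Posterior and noise model

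The posterior $\pi$ of the parameter $\theta\in\mathbb R^K$ is assumed Gaussian. The algorithm is affine equivariant, so we take $\pi=\mathcal N(0,I)$. Each evaluation of the likelihood is multiplied by an independent copy of
$$W=\exp(\sigma\xi-\sigma^2/2),\qquad \xi\sim\mathcal N(0,1).$$
Exact evaluation corresponds to $\sigma=0$.

This is the usual idealization for tuning pMCMC (Doucet et al 2015; Schmon et al 2021). It is motivated by the lognormal limit of particle likelihood estimates (Bérard et al 2014). We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 2.2 Particle MCMC

For comparison, the stationary acceptance rate of pMCMC with any proposal density $q$ is
$$\mathbb E\iint\min\{\pi(\theta)q(\theta'|\theta)W,\ \pi(\theta')q(\theta|\theta')W'\}\,d\theta\,d\theta'\le\mathbb E\min(W,W')=2\Phi(-\sigma/\sqrt2).$$
It is exponentially small in $\sigma^2$. In contrast, a noise variance $\sigma^2=o(K)$ will not affect the threshold of NPMC to leading order.

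## 3 Nonlinear PMC with a fixed clipping fraction

Fix $\alpha\in(0,1)$ and let $M_T=\lceil\alpha M\rceil$. Table 1 gives the iteration used by Koblents and Míguez (2014).

**Table 1.** NPMC iteration from $q_\ell=\mathcal N(\mu_\ell,\Sigma_\ell)$, for $\ell\ge0$.

1. Draw $\theta^{(1)},\dots,\theta^{(M)}$ independently from $q_\ell$.
2. Compute the IWs $w^{(i)}=W^{(i)}\pi(\theta^{(i)})/q_\ell(\theta^{(i)})$.
3. Replace each IW by its minimum with the $M_T$-th largest IW, and normalize to obtain $\bar w^{(i)}$.
4. Resample $M$ points multinomially with probabilities $\bar w^{(i)}$.
5. Let $\mu_{\ell+1}$ and $\Sigma_{\ell+1}$ be the mean and covariance of their empirical distribution.

The NESS of the iteration is $1/(M\sum_i(\bar w^{(i)})^2)$. Step 4 returns $M$ copies of one point with probability at least $M^{1-M}$, so stability can only hold over a finite horizon.

### 3.1 The critical sample size and the limit spectrum

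Let $\zeta_\alpha=\Phi^{-1}(1-\alpha)$ and
$$M^\star=\frac{1+\alpha}{\varphi(\zeta_\alpha)}\,K\sqrt{\sigma^2+K/4}.\tag{1}$$
The steady regime depends on $\kappa=\lim M/M^\star$ and $\tau=\lim\sigma^2/K$. Define the increasing functions
$$\rho(u)=\frac1\kappa\sqrt{\frac{4\tau+2u}{4\tau+1}},\qquad U(\rho)=\min_{0\le r\le1}\Big(1-r+\frac{\rho r^2}2\Big).\tag{2}$$
Thus $U(\rho)=\rho/2$ for $\rho\le1$, and $U(\rho)=1-1/(2\rho)$ otherwise.

The ratio $U(\rho)/\rho$ is nonincreasing and $\rho(u)/u$ is strictly decreasing. Hence $U(\rho(u))/u$ decreases strictly, from $\infty$ to $0$, and there is a unique $u_\star>0$ with $u_\star=U(\rho(u_\star))$. Put
$$\rho_\star=\rho(u_\star),\qquad r_\star=\min(1,1/\rho_\star),\qquad m_\star=1-u_\star .$$
Since $\rho(1/2)=1/\kappa$ and $U(1)=1/2$, we have $\rho_\star<1$ if $\kappa>1$, and $r_\star<1$ if $\kappa<1$.

The limit spectrum is the scaled Marchenko–Pastur law
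$$\nu_\star(dx)=(1-r_\star)\,\delta_0(dx)+\frac{\sqrt{\big(2\rho_\star m_\star-(x-1)^2\big)_+}}{\pi\rho_\star x}\,dx.\tag{3}$$
Its first two moments both equal $m_\star$. So $r_\star$ is the fraction of directions that survive, and $m_\star$ is the average ratio of the reported variance to the true one.

## 4 Example: exact weights

For $\sigma=0$ the formulas reduce to
$$m_\star=1-\frac1{2\kappa^2}\quad(\kappa\ge1),\qquad\qquad r_\star^2(2-r_\star)=\kappa^2,\quad m_\star=\frac{r_\star}2\quad(\kappa\le1).$$

**Table 2.** Limit values for exact weights.

| $\kappa$ | 0.25 | 0.5 | 0.75 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|
| surviving fraction $r_\star$ | 0.19 | 0.39 | 0.64 | 1 | 1 | 1 |
| variance ratio $m_\star$ | 0.09 | 0.20 | 0.32 | 0.50 | 0.88 | 0.97 |

The choice $\alpha=0.1$ gives $M^\star\approx3.13\,K^{3/2}$. For every noise level, (1) is minimized when $\varphi(\zeta_\alpha)=(1+\alpha)\zeta_\alpha$, that is, at $\alpha\approx0.39$. With exact weights this gives $M^\star\approx1.81\,K^{3/2}$.

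## 5 Asymptotic behaviour of NPMC in high dimension

### 5.1 Scope of the analysis

We let the dimension, the sample size and the number of iterations grow together. We first show that one iteration changes spectral statistics by deterministic amounts, up to smaller errors. These increments confine the algorithm to a compact set of spectra and yield a limit equation. A comparison argument for that equation bounds the mismatch between proposal and posterior from below. A determinant inequality gives the matching upper bound.

### 5.2 Notation and basic assumptions

All limits are taken as $K\to\infty$, under the following assumptions.

**A1.** $\sigma^2/K\to\tau\in[0,\infty)$ and $M/M^\star\to\kappa\in(0,\infty)$. In particular, $M\asymp K^{3/2}$.

**A2.** For a constant $C_0$, the initial proposal satisfies
$$C_0^{-1}I\preceq\Sigma_0\preceq C_0I,\qquad|\mu_0|^2\le K^{1/5},\qquad\tau+K^{-1}\operatorname{tr}(I-\Sigma_0)^2\ge C_0^{-1}.$$

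When $\tau>0$, A2 allows the algorithm to start at the posterior itself.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a probability measure $\nu$ on $[0,\infty)$, put
$$m_k=\int x^k\,d\nu,\qquad u=\int(1-x)^2\,d\nu,\qquad\rho=\rho(u).$$
For a state $(\mu,\Sigma)$, these refer to the empirical distribution $\nu$ of the eigenvalues of $\Sigma$. We also set
$$A=I-\Sigma,\quad b=-\Sigma^{1/2}\mu,\quad v^2=\sigma^2+\frac{Ku}2,\quad\iota=\frac{\varphi(\zeta_\alpha)}\alpha,\quad\gamma=\frac\iota v,\quad n=\frac{\alpha M}{1+\alpha}.$$

Given a constant $D$, call the state *regular* if
$$\Sigma\succ0,\qquad\|\Sigma\|\le K^{0.01},\qquad|b|^2\le K^{0.6},\qquad K/D\le v^2\le DK.$$
Error terms are uniform over regular states. For such states, (1) and (2) give
$$\gamma\asymp K^{-1/2},\qquad K/n=\gamma\,(\rho+o(1)).\tag{4}$$

A subscript $\ell$ refers to iteration $\ell$, a prime to the next iterate, and $\Delta$ to a one-step increment. An event has *overwhelming probability* if, for large $K$, it fails with probability at most $\exp(-K^{c_1})$, for some absolute constant $c_1>0$.

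### 5.3 The effect of one iteration

Write $\theta^{(i)}=\mu+\Sigma^{1/2}z_i$. Let $\bar z$ and $I+E$ be the mean and covariance of the resampled $z_i$, so that
$$\mu'=\mu+\Sigma^{1/2}\bar z,\qquad\Sigma'=\Sigma^{1/2}(I+E)\Sigma^{1/2}.$$
Put $\chi=\iota(\iota-\zeta_\alpha)$, which is positive. The constants $\iota$ and $\chi$ are the selection intensity and the variance reduction familiar from truncation selection in genetics (Bulmer 1971).

**Lemma 1.** *Assume A1. Fix a regular state, a unit vector $e$ and a matrix $0\preceq R\preceq I$. With overwhelming probability, the NESS equals $\alpha+o(1)$ and*
$$\|E\|\le K^{-0.2},\qquad|\bar z|=O(K^{-0.2}),\qquad e^\top\bar z=\gamma\,e^\top b+O(K^{-0.6}),\tag{5}$$
$$e^\top Ee=\gamma\,e^\top Ae-\chi\,(e^\top b)^2/v^2+O(K^{-0.7}),\tag{6}$$
$$e^\top EREe=\operatorname{tr}R/n+O(K^{-0.6}).\tag{7}$$

**Proof.** See Appendix A. ∎

The weights thus correct the covariance at rate $\gamma$, while sampling error distorts it at rate $K/n$. By (4), $\rho$ is the ratio of the second rate to the first.

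Let $\Pi$ be the orthogonal projector onto the span of the first $\lceil r_\star K\rceil$ columns of $\Sigma^{1/2}$. We apply Lemma 1 to the following choices:

- $R$ is $I$, $\Pi$, $K^{-0.01}\Sigma$, $K^{-0.02}\Sigma^2$ or $\beta\Sigma(I+\beta\Sigma)^{-1}$, with $\beta$ among the first $K$ terms of a fixed enumeration of the positive rationals;
- $e$ belongs to an eigenbasis of $\Sigma$ or of $\Pi$, or is the direction of $b$ or of $\Sigma^{-1/2}\mu$.

Call an iteration *typical* if the conclusions hold for all these $O(K^2)$ pairs. Summing (6) and (7) over an eigenbasis of $R$, weighted by its eigenvalues, gives
$$\frac{\operatorname{tr}RE}K=\gamma\,\frac{\operatorname{tr}RA}K+O(K^{-0.7}),\qquad\frac{\operatorname{tr}RERE}K=\frac Kn\Big(\frac{\operatorname{tr}R}K\Big)^2+O(K^{-0.6}).$$
Since $\|E\|^3=o(\gamma)$, a typical iteration from a regular state satisfies
$$\frac1K\log\det(I+RE)=\gamma\Big[\frac{\operatorname{tr}RA}K-\frac\rho2\Big(\frac{\operatorname{tr}R}K\Big)^2+o(1)\Big],\tag{8}$$
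$$\Delta m_1=\gamma\,[m_1-m_2+o(1)]=\gamma\,[1-m_1-u+o(1)],\tag{9}$$
$$\Delta m_2=\gamma\,[2(m_2-m_3)+\rho m_1^2+o(1)].\tag{10}$$

**Lemma 2.** *Assume A1 and A2. There are positive constants $c,C_3,c_4,D$ such that the following holds with overwhelming probability. For all $\ell\le\exp(K^c)$, state $\ell$ is regular, iteration $\ell$ is typical, and $\nu_\ell$ lies in*
$$\mathcal P=\{\nu:\ m_{200}\le C_3,\ \tau+u\ge c_4\}.$$

**Proof.** See Appendix B. ∎

Place the runs for all $K$ on one probability space, in any manner. By the Borel–Cantelli lemma, almost surely the event of Lemma 2 holds for all large $K$. We fix such an outcome, and the remaining arguments are deterministic.

### 5.4 The limit dynamics

The set $\mathcal P$ is compact for the Wasserstein distance $\mathcal W_2$, and moments of order less than $200$ are continuous on it. For $\beta\ge0$ define
$$\mathcal L=\int\log(1+\beta x)\,d\nu,\qquad g=\partial_\beta\mathcal L=\int\frac x{1+\beta x}\,d\nu,\qquad y=\beta g\in[0,1).$$
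A *trajectory* is a continuous path $(\nu(t))_{t\le0}$ in $\mathcal P$ that satisfies, for all $\beta\ge0$,
$$\partial_t\mathcal L=y+g-m_1-\tfrac12\rho(u)\,y^2.\tag{11}$$

**Lemma 3.** *Let $t_\ell=\sum_{j<\ell}\gamma_j$. Along any sequence $K\to\infty$, let $\ell_K\le\exp(K^c)$ satisfy $\ell_K/\sqrt K\to\infty$. Set $\nu^K(t)=\nu_\ell$ when $t_\ell\le t_{\ell_K}+t<t_{\ell+1}$. Then a subsequence of $\nu^K$ converges, locally uniformly on $(-\infty,0]$, to a trajectory.*

**Proof.** For $R=\beta\Sigma(I+\beta\Sigma)^{-1}$ we have
$$\Delta\mathcal L=K^{-1}\log\det(I+RE),\qquad K^{-1}\operatorname{tr}R=y,\qquad K^{-1}\operatorname{tr}RA=y+g-m_1.$$
By (8), for each rational $\beta$ the path $\nu^K$ satisfies the integrated form of (11) up to $o(1)$ on bounded intervals. The right-hand side of (11) is bounded and continuous on $\mathcal P$.

The functionals $\mathcal L$ with rational $\beta$ are continuous and separate the points of the compact set $\mathcal P$, so they generate its topology. Also $t_{\ell_K}\to\infty$, by (4). The Arzelà–Ascoli theorem and a diagonal argument give a continuous limit path. It satisfies (11) for rational $\beta$, and hence for all $\beta$. ∎

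**Lemma 4.** *Every trajectory satisfies $u(t)\ge u_\star$ for all $t\le0$. If $u(t)=u_\star$ for all $t\le0$, then $\nu(0)=\nu_\star$.*

**Proof.** See Appendix C. ∎

### 5.5 The phase transition

**Theorem 1.** *Assume A1 and A2, and let $c>0$ be as in Lemma 2. Let $L=L(K)\le\exp(K^c)$ satisfy $L/\sqrt K\to\infty$. Almost surely, the following statements hold.*

*(i) The spectrum converges to (3) on average over the iterations:*
$$\frac1L\sum_{\ell<L}\mathcal W_2(\nu_\ell,\nu_\star)\to0.$$

*(ii) The volume of the proposal satisfies*
$$\frac n{K^2L}\log\det\Sigma_L\to-\frac{(1-r_\star)^2}2.$$
*In particular, if $\kappa<1$, then $\lambda_{\min}(\Sigma_L)\le\exp(-c'L/\sqrt K)$ for some $c'>0$ and all large $K$.*

*(iii) If $\kappa>1$, there is a constant $C$ such that, for large $K$ and all $\ell\le\exp(K^c)$,*
$$\operatorname{tr}\Sigma_\ell+\operatorname{tr}\Sigma_\ell^{-1}\le CK,\qquad|\mu_\ell|^2\le K^{1/4}.$$

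*(iv) For every $\kappa$, the NESS tends to $\alpha$ uniformly over $\ell\le\exp(K^c)$.*

**Proof.** Part (iv) follows from Lemmas 1 and 2.

*Part (i).* For every $\epsilon>0$ there is an $S$ such that, for large $K$, we have $u_\ell\ge u_\star-\epsilon$ whenever $S\sqrt K\le\ell\le\exp(K^c)$. Otherwise Lemma 3 would give a trajectory with $u(0)\le u_\star-\epsilon$, contrary to Lemma 4. Hence
$$\frac1L\sum_{\ell<L}(u_\star-u_\ell)_+\to0.\tag{12}$$

For the opposite bound, let $\tilde\Sigma$ be the leading principal submatrix of $\Sigma$ of order $\lceil r_\star K\rceil$, and put
$$F=K^{-1}\log\det\tilde\Sigma-m_1.$$
Then $F\le0$, and $F_0$ is bounded by A2. We have $\det\tilde\Sigma'/\det\tilde\Sigma=\det(I+\Pi E)$ and $K^{-1}\operatorname{tr}\Pi A\ge r_\star-m_1$. So (8) and (9) give
$$\Delta F\ge\gamma\,[h(u)+o(1)],\qquad h(u)=u-(1-r_\star)-\tfrac12\rho(u)r_\star^2.$$
Summing over the iterations,
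$$\sum_{\ell<L}\gamma_\ell h(u_\ell)\le O(1)+o(L/\sqrt K)=o(L/\sqrt K).$$
Now $h(u_\star)=0$ and $h(u)/u$ is strictly increasing, so $h(u)>0$ for $u>u_\star$. By (12), the average of the negative part of $h(u_\ell)$ tends to zero. Since $\gamma_\ell\asymp K^{-1/2}$, so does the average of its positive part. Therefore
$$\epsilon_K:=\frac1L\sum_{\ell<L}|u_\ell-u_\star|\to0.$$

Suppose that (i) fails. Then, for some $\epsilon>0$ and along a subsequence, at least $\epsilon L$ indices $\ell<L$ have $\mathcal W_2(\nu_\ell,\nu_\star)\ge\epsilon$. Choose $S_K\to\infty$ with $S_K\epsilon_K\to0$ and $S_K\sqrt K=o(L)$. By averaging, one of these indices $\ell_K\ge S_K\sqrt K$ satisfies
$$K^{-1/2}\sum_{\ell_K-S_K\sqrt K\le j\le\ell_K}|u_j-u_\star|=O(S_K\epsilon_K)\to0.$$
Lemma 3 then gives a trajectory with $u\equiv u_\star$ and $\nu(0)\ne\nu_\star$. This contradicts Lemma 4.

*Part (ii).* Equations (4) and (8), with $R=I$, give
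$$\Delta\log\det\Sigma=\frac{K^2}n\Big[\frac{1-m_1}\rho-\frac12+o(1)\Big].$$
By (i), the average of the bracket tends to $U(\rho_\star)/\rho_\star-1/2=-(1-r_\star)^2/2$. The initial value $\log\det\Sigma_0=O(K)$ is negligible. The eigenvalue bound follows from $\lambda_{\min}(\Sigma)\le(\det\Sigma)^{1/K}$.

*Part (iii).* Here $\rho_\star=2u_\star<1$. Put
$$p=K^{-1}\operatorname{tr}\Sigma^{-1},\qquad d=\Sigma^{-1/2}\mu,\qquad V=m_1-K^{-1}\log\det\Sigma.$$
Then $p\ge1/m_1$ and $1\le V\le m_1+\log p$, and $m_1$ is bounded by Lemma 2.

Consider the iterations before $|d|^2$ first exceeds $K^{0.22}$. During them $|b|^2\le K^{0.24}$, so the term containing $\chi$ in (6) is $o(\gamma)$. Since $(I+E)^{-1}=I-E+E^2+O(K^{-0.6})$, our test vectors satisfy
$$e^\top(I+E)^{-1}e=1+\gamma\,[\rho-1+e^\top\Sigma e+o(1)].\tag{13}$$
Applying (13) to the eigenvectors of $\Sigma$, and using (8) and (9) for $V$, we get
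$$p'/p=1+\gamma\,[\rho-1+1/p+o(1)],\qquad\Delta V=\gamma\,[\rho/2-u+o(1)].\tag{14}$$

The concave function $\rho(\cdot)$ has slope $\rho_\star/(4\tau+2u_\star)\le1$ at $u_\star$. Choose $\vartheta\ge1/2$ so that $\vartheta+1/2$ is the reciprocal of this slope. Then $(\vartheta+1/2)\rho(u)-u$ is maximal at $u_\star$, where it equals $\vartheta\rho_\star$. Hence
$$\Delta(V+\vartheta\log p)\le\gamma\vartheta\,[\rho_\star-1+1/p+o(1)].$$
This increment is negative if $p\ge2/(1-\rho_\star)$. Otherwise $V+\vartheta\log p$ is bounded above by a constant and increases by at most $o(1)$. So it stays bounded above, and $p\le C_5$ for a constant $C_5$.

Next, $|d'|^2=(d+\bar z)^\top(I+E)^{-1}(d+\bar z)$. We use (5), (13) and the identities $d^\top\Sigma d=-d^\top b=|\mu|^2$ to obtain
$$|d'|^2=|d|^2\big(1+\gamma[\rho-1+o(1)]\big)-\gamma|\mu|^2+O\big(K^{-0.4}(1+|d|)\big).$$
Here $K^{-0.4}|d|\le K^{-0.51}|d|^2+K^{-0.29}$. Dividing by $p'$ and using (14) gives
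$$\frac{|d'|^2}{p'}\le\Big(1-\frac\gamma{2C_5}\Big)\frac{|d|^2}p+O(K^{-0.29}).$$
With A2 and (4), this yields $|d|^2=O(K^{0.21})$. The level $K^{0.22}$ is therefore never reached within the horizon. Finally, $|\mu|^2\le\|\Sigma\|\,|d|^2\le K^{1/4}$. ∎

**Remark.** Koblents and Míguez (2014) score a sample by its mean square distance from the true parameter $\theta$. In our coordinates, for $\kappa>1$ and $|\theta|^2=O(K)$, this score averaged over components and iterations is $|\theta|^2/K+m_\star+o(1)$. The exact posterior scores $|\theta|^2/K+1$. In this regime the score rewards lost variance, and it improves as $M$ is reduced towards $M^\star$.

## 6 Conclusion

We have found the number of samples that NPMC needs to keep a nondegenerate proposal, together with its steady regime on both sides of that threshold. Clipping lets the algorithm tolerate a log-likelihood variance proportional to the dimension, and the threshold is smallest when about 39% of the weights are clipped. The price is a systematic loss of variance that the NESS does not reveal to leading order.

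The results are asymptotic. They assume a Gaussian posterior, noise whose law does not depend on the parameter, and an initial mean close to the posterior mean. They do not directly cover a low-dimensional, non-Gaussian example such as the prokaryotic network.

## Appendix A. Proof of Lemma 1

Up to an additive constant, the log-weights $G_i$ are independent copies of
$$G=\tfrac12(z^\top Az-\operatorname{tr}A)+b^\top z+\sigma\xi,\qquad z\sim\mathcal N(0,I).$$
Let $T$ be the $M_T$-th largest of them, and let $\psi(x)=\min(1,e^x)$. The clipped weights are proportional to $\psi(G_i-T)$. If $N_i$ is the number of copies of sample $i$ after resampling, then
$$\bar z=\frac1M\sum_iN_iz_i,\qquad B=\frac1M\sum_iN_i(z_iz_i^\top-I),\qquad E=B-\bar z\bar z^\top.\tag{15}$$

**Step 1: expectations at a fixed threshold.** Let $H$ be the sum of $G$ and an independent standard exponential variable. Then $\psi(G-t)=\mathbb P(H>t\mid z,\xi)$, and $H$ has density
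$$f(t)=\mathbb E[\psi(G-t)\mathbf 1_{G<t}].\tag{16}$$
Let $a_j$ be the eigenvalues of $A$ and put $\Gamma=(I-i\omega A)^{-1}$. The characteristic function of $H$ is
$$\phi(\omega)=\frac{\exp\big(-\frac{\omega^2}2(\sigma^2+b^\top\Gamma b)\big)}{1-i\omega}\prod_j\frac{e^{-i\omega a_j/2}}{(1-i\omega a_j)^{1/2}}.$$
For large $K$ we have $20a_j^2\le v^2$. Concavity of the logarithm then gives
$$|\phi(\omega)|\le e^{-\sigma^2\omega^2/2}\prod_j(1+\omega^2a_j^2)^{-1/4}\le(1+v^2\omega^2/20)^{-10}.\tag{17}$$
For every real $\omega$, Taylor's formula gives
$$\big|\log\phi(\omega)+v^2\omega^2/2\big|\le|\omega|+\omega^2|b|^2+|\omega|^3\|A\|v^2.$$
Combining the two bounds,
$$|\phi(s/v)-e^{-s^2/2}|\le CK^{-0.4}(|s|+|s|^3)(1+s^2/20)^{-10}.$$
By Fourier inversion, the distribution function of $H/v$, its density and the derivative of its density are uniformly within $O(K^{-0.4})$ of their standard normal counterparts. In particular, $\sup f=O(K^{-1/2})$.

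Gaussian integration gives
$$\mathbb E[ze^{i\omega H}]=i\omega\phi\,\Gamma b,\qquad\mathbb E[(zz^\top-I)e^{i\omega H}]=i\omega\phi\,(A\Gamma+i\omega\Gamma bb^\top\Gamma).$$
If $X$ is a centred polynomial in $z$, the Fourier transform of $t\mapsto\mathbb E[X\mathbf 1_{H>t}]$ is $\mathbb E[Xe^{i\omega H}]/(i\omega)$. We invert it, using (17), $\|\Gamma\|\le1$ and $\|\Gamma-I\|\le|\omega|\,\|A\|$, to obtain
$$\mathbb E[z\mathbf 1_{H>t}]=f(t)b+O(|b|\,\|A\|/v^2),$$
$$\mathbb E[(zz^\top-I)\mathbf 1_{H>t}]=f(t)A-f'(t)bb^\top+O\big(\|A\|^2/v^2+|b|^2\|A\|/v^3\big),$$
where $f'$ is the derivative of $f$.

Call $(t,\lambda)$ *admissible* if $|\mathbb P(H>t)-\alpha|\le K^{-0.4}$ and $|\lambda-1/\alpha|\le K^{-0.4}$. Then $t/v=\zeta_\alpha+O(K^{-0.4})$, and so
$$\lambda\,\mathbb E[z\mathbf 1_{H>t}]=\gamma b+O(K^{-0.6}),\tag{18}$$
$$\bar B:=\lambda\,\mathbb E[(zz^\top-I)\mathbf 1_{H>t}]=\gamma A+\zeta_\alpha\iota\,bb^\top/v^2+O(K^{-0.8}).\tag{19}$$
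The errors are in Euclidean and operator norm, respectively.

**Step 2: reduction to independent samples.** By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $G_i$ is uniformly within $K^{-0.7}$ of the true one, with overwhelming probability. The function $\psi$ is a mixture of indicators of half-lines. So the same bound holds for $M^{-1}\sum_i\psi(G_i-t)-\mathbb P(H>t)$, uniformly in $t$.

Put $\Lambda=M/\sum_i\psi(G_i-T)\ge1$. Since $\mathbb P(H>t)=\mathbb P(G>t)+f(t)$, both $\mathbb P(H>t)|_{t=T}$ and $1/\Lambda$ equal $\alpha+O(K^{-1/2})$. The claim about the NESS now follows from
$$M_T\le\sum_i\psi(G_i-T)^2\le\sum_i\psi(G_i-T).$$
Moreover, rounding $(T,\Lambda)$ up to the grid $M^{-1}\mathbb Z^2$ gives an admissible pair. There are polynomially many admissible grid points.

For each of them, let $\mathbb P_{t,\lambda}$ be the law under which the $(z_i,\xi_i)$ are as before and, given these, the $N_i$ are independent Poisson variables with means $\lambda\psi(G_i-t)$. Under this law the triples $(z_i,\xi_i,N_i)$ are i.i.d.

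Given the sample, the true probability of a count vector with sum $M$ is $M!e^M/M^M=O(\sqrt M)$ times its probability under independent Poisson laws with means $\Lambda\psi(G_i-T)$. These means sum to $M$. Rounding changes each of them by a factor in $[e^{-2/M},e^{2/M}]$, so it changes that probability by a bounded factor. Hence, for every event $\mathcal B$ determined by the triples,
$$\mathbb P\big(\mathcal B,\ (T,\Lambda)\text{ rounds to }(t,\lambda)\big)\le C\sqrt M\,\mathbb P_{t,\lambda}(\mathcal B).$$
It therefore suffices to prove (5)–(7) under each admissible $\mathbb P_{t,\lambda}$, with $\bar z$ and $E$ defined by (15).

**Step 3: concentration.** We use three standard inequalities, for $p\ge2$.

- A Gaussian polynomial $X$ of degree $k$ satisfies $\|X\|_p\le p^{k/2}\|X\|_2$ (Janson 1997).
- Martingale differences satisfy $\|\sum_iX_i\|_p\le p\,(\sum_i\|X_i\|_p^2)^{1/2}$ (Burkholder 1988).
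- Independent centred symmetric $K\times K$ matrices with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i^2\|\le s^2$ satisfy $\mathbb P(\|\sum_iX_i\|>x)\le2K\exp(-x^2/(2s^2+2ax/3))$ (Tropp 2012).

Take $p=K^{0.001}$. By Markov's inequality, $|X|\le3\|X\|_p$ with overwhelming probability. We also have $\mathbb E[N_i^p\mid z_i,\xi_i]\le(Cp)^p$.

The means of $\bar z$ and $B$ are (18) and (19). The first two inequalities show that $e^\top\bar z$, $e^\top Be$ and every coordinate of $\bar z$ are within $K^{-0.74}$ of their means, with overwhelming probability. This gives the last two bounds in (5). It also gives (6), because
$$(e^\top\bar z)^2=\iota^2(e^\top b)^2/v^2+O(K^{-0.8}).$$

Now truncate the summands of $B$ to the events $\{N_i\le K^{0.01},\ |z_i|^2\le2K\}$. With overwhelming probability this changes no summand, and it changes their mean by less than any power of $K$. The truncated summands have norm at most $2K^{1.01}$. Their second moments are bounded by $C\,\mathbb E(zz^\top-I)^2=C(K+1)I$. The third inequality shows that $\tilde B=B-\bar B$ satisfies $\|\tilde B\|\le K^{-0.24}$, with overwhelming probability.

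Since $\|E-\tilde B\|=O(K^{-0.4})$, we obtain the first bound in (5), and also
$$e^\top EREe=e^\top\tilde BR\tilde Be+O(K^{-0.64}).$$

Put $Y_i=N_i(z_iz_i^\top-I)e-\bar Be$. These vectors are i.i.d. and centred, and
$$e^\top\tilde BR\tilde Be=M^{-2}\sum_{i,j}Y_i^\top RY_j.$$
The first inequality gives $\|Y_1^\top RY_2\|_p\le Cp^4\sqrt K$ and $\|Y_1^\top RY_1\|_p\le Cp^4K$. We apply the martingale inequality twice to the terms with $i\ne j$, and once to the centred diagonal terms. With overwhelming probability,
$$e^\top\tilde BR\tilde Be=M^{-1}\mathbb E[Y_1^\top RY_1]+O(K^{-0.99}).$$

Because $\|z^\top Rz-\operatorname{tr}R\|_2\le\sqrt{2K}$, we have
$$\mathbb E[Y_1^\top RY_1]=\operatorname{tr}R\cdot\mathbb E\big[(\lambda\psi+\lambda^2\psi^2)(e^\top z)^2\big]+O(\sqrt K),$$
where $\psi$ stands for $\psi(G-t)$. Admissibility and (19) give $\lambda\mathbb E[\psi\,(e^\top z)^2]=1+O(K^{-0.4})$. By (16) and the Cauchy–Schwarz inequality,
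$$\mathbb E[(\psi-\psi^2)(e^\top z)^2]\le\sqrt{3f(t)}=O(K^{-1/4}).$$
Hence $\mathbb E[Y_1^\top RY_1]=(1+1/\alpha)\operatorname{tr}R+O(K^{3/4})$, which proves (7). ∎

## Appendix B. Proof of Lemma 2

We first need two more estimates for a typical iteration from a regular state.

Let $k=200$ and expand $\operatorname{tr}(\Sigma(I+E))^k$ in an eigenbasis of $\Sigma$, with eigenvalues $x_j$. The term linear in $E$ is $k\sum_jx_j^kE_{jj}$, and (6) gives $E_{jj}\le\gamma(1-x_j+o(1))$. By Young's inequality and (7), each quadratic term satisfies
$$\sum_{j,l}x_j^ix_l^{k-i}E_{jl}^2\le\sum_jx_j^k(E^2)_{jj}=\gamma(\rho+o(1))\operatorname{tr}\Sigma^k.$$
By Hölder's inequality for Schatten norms, the remaining terms sum to at most $2^k\|E\|^3\operatorname{tr}\Sigma^k$. So, for large $K$,
$$\Delta m_k\le\gamma\,[(k+1+k^2\rho)m_k-km_{k+1}].\tag{20}$$

Also, $|b'|^2=(b-\Sigma\bar z)^\top(I+E)(b-\Sigma\bar z)$. Using (5), (6) and $A\preceq I$, we get
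$$\Delta|b|^2\le-\chi|b|^4/v^2+O(K^{0.11}).\tag{21}$$

We now use a barrier argument. A quantity that starts below $C$ stays below $C$ if it decreases whenever it lies in $[C/2,C]$ and its upward steps are smaller than $C/2$. Choose the following constants in order, so that the bounds also hold initially.

1. By (9) and $m_2\ge m_1^2$, a large $C_1$ is a barrier for $m_1$.
2. By (10), $m_3\ge m_2^{3/2}$ and $\rho=O(1+\sqrt{m_2})$, a large $C_2$ is a barrier for $m_2$. This bounds $u$ and $\rho$.
3. By (20) and $m_{201}\ge m_{200}^{201/200}$, a large $C_3$ is a barrier for $m_{200}$.
4. If $\tau>0$, take $c_4=\tau$. If $\tau=0$, then (9) and (10) give
$$\Delta u=\gamma\Big[\frac{\sqrt{2u}}\kappa\,m_1^2-2\int x(1-x)^2d\nu+o(1)\Big].$$
Here $m_1\ge1-\sqrt u$. By Hölder's inequality and $m_{200}\le C_3$, the integral is at most $Cu^{3/4}$. For small $c_4$ and large $K$, the increment is therefore positive when $c_4\le u\le2c_4$. Downward steps are $o(1)$, so $u\ge c_4$ persists.

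None of these constants depends on $D$, which only affects how large $K$ must be. Choose $D$ so that the bounds on $u$ imply $K/D\le v^2\le DK$ for large $K$.

By (21), the level $K^{0.6}$ is a barrier for $|b|^2$. Moreover, $\|\Sigma\|\le(C_3K)^{1/200}\le K^{0.01}$, and positive definiteness persists because $\|E\|<1$. By induction, all the bounds hold until the first atypical iteration. Lemma 1 and a union bound over $\exp(K^c)$ iterations, with $c$ small, complete the proof. ∎

## Appendix C. Proof of Lemma 4

**Characteristics.** The moment bounds allow us to differentiate the integrated form of (11) repeatedly in $\beta$, including at $\beta=0$. With
$$\mathcal D=\big(1+\beta(1-\rho y)\big)\partial_\beta-\partial_t,$$
one differentiation gives
$$\mathcal Dg=-(1-\rho y)g,\qquad\mathcal Dy=g.\tag{22}$$

Suppose $\nu\ne\delta_0$, and let subscripts denote derivatives. Then $g>0$, $g_\beta<0$ and $y_\beta>0$. Define
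$$\eta=-\frac{g_\beta}{g\,y_\beta}.$$
At $\beta=0$ we have $\eta=m_2/m_1^2$. Jensen's inequality gives $-g_\beta\ge g^2$, and hence $y_\beta=g+\beta g_\beta\le g(1-y)$. Therefore
$$\eta\ge1/(1-y).\tag{23}$$

Let $a$ be the $\beta$-derivative of $1+\beta(1-\rho y)$. Differentiating (22) gives
$$\mathcal Dg_\beta=\rho gy_\beta-(1-\rho y)g_\beta-ag_\beta,\qquad\mathcal Dy_\beta=g_\beta-ay_\beta.$$
The terms containing $a$ cancel in $\mathcal D\log\eta$, and we obtain
$$\mathcal D\eta=g\eta^2-\rho.\tag{24}$$

**The lower bound.** Put $\underline u=\inf_{t\le0}u(t)$, $\rho_0=\rho(\underline u)>0$ and $r_0=\min(1,1/\rho_0)$. We claim that
$$u(0)\ge U(\rho_0).\tag{25}$$
The proof uses only $\rho\ge\rho_0$, so it also applies at every earlier time. Thus (25) implies $\underline u\ge U(\rho(\underline u))>0$, and hence $\underline u\ge u_\star$.

If $\nu(0)=\delta_0$, then $u(0)=1$ and (25) holds. Otherwise, follow the curve $s\mapsto(t,\beta)=(-s,\beta(s))$ given by
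$$\dot\beta=1+\beta(1-\rho y),\qquad\beta(0)=0.$$
It exists for all $s\ge0$, because the right-hand side grows at most linearly in $\beta$, and $\beta(s)>0$ for $s>0$. Along it, $\mathcal D=d/ds$. By (22), $g$ stays positive and $y$ increases from $0$. Since $y<1$, we have $\int_0^\infty g\,ds\le1$.

Define
$$g_0(y)=\int_y^{r_0}(1-\rho_0x)\,dx.$$
This function is nonnegative on $[0,1]$, and $g_0(0)=1-U(\rho_0)$. By (22),
$$\frac d{ds}\big(g-g_0(y)\big)=(\rho-\rho_0)\,yg\ge0.$$
Since $\liminf_{s\to\infty}g=0$, it follows that $0<g\le g_0(y)$ for all $s$. In particular, $y$ never reaches $r_0$.

Put $\eta_0=(1-\rho_0y)/g_0(y)$ and $\delta=\eta_0-\eta$. Then
$$\dot\eta_0=g\eta_0^2-\rho_0\,g/g_0(y)\ge g\eta_0^2-\rho_0,$$
so (24) gives $\dot\delta\ge g(\eta_0+\eta)\delta$.

Suppose that $\delta(0)>0$. Then $\delta$ stays positive, and (23) gives
$$\frac d{ds}\log\big[\delta\,g_0(y)(1-y)\big]\ge g\Big(\eta-\frac1{1-y}\Big)\ge0.$$
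On the other hand,
$$\delta\,g_0(y)(1-y)\le(1-\rho_0y)(1-y),$$
and the right-hand side vanishes at $y=r_0$. So $y$ stays bounded away from $r_0$, and $\eta<\eta_0$ is bounded. But then (24), $\int_0^\infty g\,ds\le1$ and $\rho\ge\rho_0$ force $\eta\to-\infty$. This contradicts (23).

Hence $\delta(0)\le0$, which means that $m_1^2/m_2\le g_0(0)$ at $t=0$. Consequently,
$$u(0)=1-2m_1+m_2\ge1-\frac{m_1^2}{m_2}\ge U(\rho_0).$$
This proves (25).

**The case of equality.** Suppose that $u\equiv u_\star$. At $\beta=0$, equation (22) reads $\partial_tm_1=m_1-m_2=m_\star-m_1$. The only solution that is bounded on $(-\infty,0]$ is $m_1\equiv m_\star$.

Start the curve above from any time $t_0\le0$. Along it, $(\beta,y,g)$ solves an autonomous system with initial value $(0,0,m_\star)$, so $\beta(s)$ does not depend on $t_0$. By (22), the quantity $g+y-\rho_\star y^2/2$ is conserved. For fixed $t<0$, varying $t_0\in(t,0]$ shows that
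$$\tfrac12\rho_\star y^2-(1+1/\beta)\,y+m_\star=0$$
on an interval of values of $\beta$. By analyticity this holds for all $\beta>0$. Since $y\to0$ as $\beta\to0$,
$$\int\frac{x\,\nu(t)(dx)}{x+1/\beta}=y=\frac{1+1/\beta-\sqrt{(1+1/\beta)^2-2\rho_\star m_\star}}{\rho_\star}.$$
This is the Stieltjes transform of the semicircle measure with mass $m_\star$, centre $1$ and radius $\sqrt{2\rho_\star m_\star}$. It determines $x\,\nu(t)(dx)$, and hence $\nu(t)=\nu_\star$. Continuity gives the same conclusion at $t=0$. ∎
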